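\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fm}{\mathfrak{m}}

\title{Symmetry, Critical Points \& Divided Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Arjevani's classification theorem states that the tangency arcs of a generic
$S_d$-invariant function on $\RR^d$, which join a symmetric critical point to
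its neighbors, have isotropy $S_{d-q}\times S_q$. We prove it using two
divided differences and the implicit function theorem in the plane. The proof
covers even and odd $d$ together, and gives an explicit genericity condition,
$3$-determinacy and the exact number of arcs, $2^d$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let a finite group $G$ act orthogonally on $V=\RR^n$, and let $f$ be a smooth
invariant function with a critical point at the origin. How much symmetry do
the nearby critical points retain? Arjevani \cite{A} approaches this question
through the critical points of the restrictions of $f$ to spheres about the
origin. These form arcs, and the isotropy groups
$G_\x=\{g\in G\mid g\x=\x\}$ along the arcs control those of the critical
points of $f$ lying on them. The motivation comes from the loss functions of
neural networks; see also \cite{A26}.

The main classification theorem of \cite{A} concerns the symmetric group $S_d$
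permuting the coordinates of $\RR^d$. This article proves that theorem by
calculus alone. The whole proof is in Section~\ref{sec:sd} and can be read
directly after the definitions in Section~\ref{sec:main}. The other sections
supply elementary proofs for the companion statements of \cite{A}.

\section{Main results: the symmetry of tangency arcs}\label{sec:main}
All statements concern germs at the origin. Throughout, $f$ is smooth and
$G$-invariant, with $f(0)=0$ and $\nabla f(0)=0$. We write $T^kf$ for its
Taylor polynomial of degree $k$, $\cS(r)$ for the sphere of radius $r$, and
$[d]=\{1,\dots,d\}$. The following notions are those of \cite[Section 2]{A}.

\begin{definition}\leavevmode
\begin{enumerate}[leftmargin=*]
\item The \emph{tangency set} is
\[
\mho(f)=\{\x\mid \nabla f(\x)=\eta\x\text{ for some }\eta\in\RR\}.
\]
It contains every critical point of $f$.
\item A \emph{tangency arc} is a continuous curve
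$\gamma:[0,\epsilon)\to\mho(f)$ with $\gamma^{-1}(0)=\{0\}$. Arcs are counted
by the germs of their images. An arc has \emph{isotropy} $H$ if
$G_{\gamma(s)}=H$ for all small $s>0$.
\item Two set germs are \emph{equivalent} if one is carried onto the other by
an isotopy of equivariant homeomorphisms, defined near the origin, fixing it,
and starting at the identity. We call $f$ \emph{$k$-determined} if $\mho(f)$
is equivalent to $\mho(T^kf)$, and \emph{finitely determined} if this holds
for some $k$.
\end{enumerate}
\end{definition}

A property is \emph{generic} if it holds on an open and dense set of functions.
Our conditions will always require $T^kf$ to lie in an open dense subset of
$P^k_G$, the space of invariant polynomials of degree at most $k$ with no
constant or linear term. Such a condition is generic in both the $C^\infty$
and the Whitney topology: $T^kf$ is continuous in $f$, and can be perturbed at
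will by adding to $f$ a small element of $P^k_G$ times a fixed radial cutoff.

Here is the main theorem. It is \cite[Theorem 5.9]{A}, together with the
determinacy asserted in \cite[Section 2]{A}, in a sharpened form.

\begin{thm*}[Informal, see Theorem~\ref{thm:sd}]
For every $d\ge2$, a generic $(\RR^d,S_d)$-invariant function is
$3$-determined and its tangency set is a union of exactly $2^d$ arcs. The
isotropy groups of these arcs are precisely the conjugates of
$S_{d-q}\times S_q$, $0\le q\le\lfloor d/2\rfloor$.
\end{thm*}

The only earlier proof known to us is that of \cite{A}. It passes from smooth
functions to polynomials by equivariant jet transversality, and uses
constructible sets to show that certain tensor eigenvalues are generically
regular. It then locates the eigenvectors by a B\'ezout count and continues
them to arcs by a Lyapunov--Schmidt reduction. Its regularity lemma is for odd
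$d$, the even case being deferred to a sequel.

None of these steps is needed below. At a tangency point with $x_i\ne x_j$,
the multiplier $\eta$ equals $(\partial_if-\partial_jf)/(x_i-x_j)$. Three
distinct coordinates would therefore make a second divided difference vanish,
whereas this difference is generically nonzero at the origin. What remains is
one scalar equation in two unknowns. The equivalence is given by an explicit
shear. Earlier uses of divided differences are described in
Remarks~\ref{rems:sd}.

The companion statements, on which the main theorem does not depend, are as
follows.

\begin{thm*}[Informal, see Theorems~\ref{thm:nosym}, \ref{thm:perm}
and~\ref{thm:mdd}]
Without symmetry, a generic function on $\RR^n$ has $2n$ tangency arcs. For
any permutation group on $\RR^n$, a generic invariant function is finitely
determined and has fewer than $2^{n+1}$ tangency arcs. For $S_d$ acting on
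$d\times d$ matrices, the six isotropy types listed in \cite[Section 2]{A}
generically all occur.
\end{thm*}

\section{The tangency set}\label{sec:tan}
The nonzero points of $\mho(f)$ are the critical points of the restrictions
$f|_{\cS(r)}$. We record two standard consequences of their nondegeneracy.

\subsection{Regularity and isotopy}
The first is the usual construction of an isotopy by integrating a vector
field, as in \cite{Kuo}.

\begin{lemma}\label{lem:morse}
Let $f_t=(1-t)f+tT^kf$. Suppose that $f_t|_{\cS(r)}$ is a Morse function for
all $t\in[0,1]$ and $0<r<\epsilon$. Then $\mho(f)$ is a finite union of arcs,
disjoint off the origin, each meeting every such sphere once. Moreover, $f$ is
$k$-determined, by an isotopy that preserves the norm.
\end{lemma}
\begin{proof}
By compactness of the spheres and the implicit function theorem, the critical
points of $f_t|_{\cS(r)}$ are finite and constant in number, and depend
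smoothly on $(r,t)$. Taking $t=0$ gives the arcs.

Let $\xi_t(\x)\in\x^\perp$ and $H_t(\x):\x^\perp\to\x^\perp$ be the gradient
and the Riemannian Hessian at $\x$ of $f_t|_{\cS(\|\x\|)}$. Since $H_t$ is
symmetric, and invertible wherever $\xi_t=0$, the vector field
\[
X_t=-\bigl(H_t^2+\|\xi_t\|^2\,\mathrm{Id}\bigr)^{-1}H_t\,\partial_t\xi_t
\]
is smooth on the punctured ball. It is equivariant and tangent to the spheres.
Its flow thus exists for $t\in[0,1]$, preserves the norm, and extends to an
equivariant isotopy of the ball. A curve $\x(t)$ of critical points in
$\cS(r)$ satisfies $H_t\dot\x+\partial_t\xi_t=0$, so it is a trajectory of
$X_t$. Hence the flow carries $\mho(f_0)$ onto $\mho(f_1)$.
\end{proof}

\subsection{Tangency sets without symmetry}
Let $A=\nabla^2f(0)$. By Taylor's formula, the functions
$F_r(\bu)=f(r\bu)/r^2$ on $\cS(1)$ extend to a smooth family across $r=0$,
with $F_0(\bu)=\langle A\bu,\bu\rangle/2$.

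\begin{lemma}\label{lem:simple}
If $\bv$ is a unit eigenvector of $A$ for a simple eigenvalue $\lambda$, then
there is a tangency arc $\gamma(r)=r\bv+O(r^2)$.
\end{lemma}
\begin{proof}
The point $\bv$ is critical for $F_0$, with invertible Hessian
$(A-\lambda)|_{\bv^\perp}$. It therefore continues to a smooth curve $\bu(r)$
of critical points of $F_r$. Put $\gamma(r)=r\bu(r)$.
\end{proof}

\begin{thm}[No symmetry]\label{thm:nosym}
Let $G$ be trivial, and impose the generic condition that the eigenvalues of
$A$ are simple and nonzero. Then $\mho(f)$ is a union of $2n$ arcs, each
tangent to an eigenline of $A$. The function $f$ is $2$-determined, and $A$
decides whether the origin is a minimum, a maximum or a saddle.
\end{thm}
\begin{proof}
All functions on the segment from $f$ to $T^2f$ have the same $F_0$, a Morse
function with $2n$ critical points. For small $r$, uniformly along the
segment, $F_r$ is therefore Morse with $2n$ critical points. Apply the two
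lemmas. The last assertion is the second derivative test.
\end{proof}

\section{The symmetric tangency set}

\subsection{Tangency sets of $(\RR^d,S_d)$-invariant functions}\label{sec:sd}
In terms of the power sums $p_k=\sum_ix_i^k$, write
\begin{equation}\label{eq:jet}
T^3f=\tfrac{\lambda}{2}\,p_2+\tfrac a2\,p_1^2+\tfrac b3\,p_3
+c\,p_1p_2+c'p_1^3 .
\end{equation}
For $d\ge3$, the five coefficients are linear coordinates on $P^3_{S_d}$. For
$d=2$, $\lambda$ and $a$ are still uniquely determined, and $b$ plays no role.
Let $\ones_I$ be the indicator vector of $I\subseteq[d]$, and put
$\ones=\ones_{[d]}$ and $\bu_I=\ones_I-\frac{|I|}{d}\ones$.

\begin{thm}[Classification for $(\RR^d,S_d)$]\label{thm:sd}
Let $d\ge2$. Impose the generic conditions $a\ne0$ and, if $d\ge3$, $b\neq0$.
\begin{enumerate}[leftmargin=*]
\item There are smooth functions $\varphi_q(s)=O(s^2)$, $0<q<d$, such that
near the origin $\mho(f)$ is the union of the line $\RR\ones$ and the arcs
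\[
\gamma_I(s)=s\,\bu_I+\varphi_{|I|}(s)\ones,\qquad s\ge0,\quad
\emptyset\ne I\subsetneq[d].
\]
\item There are exactly $2^d$ tangency arcs. Their isotropy groups are
precisely the conjugates of $S_{d-q}\times S_q$,
$0\le q\le\lfloor d/2\rfloor$.
\item All such functions have equivalent tangency sets. In particular, $f$ is
$3$-determined, and the equivalence class of $\mho(f)$ is stable under
perturbation.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the coordinates of a tangency point take at most two values.}
By the fundamental theorem of calculus, a smooth germ vanishing on the
hyperplane $x_i=x_j$ is a smooth multiple of $x_i-x_j$. Let $i,j,k$ denote
distinct indices. Swapping $x_i$ and $x_j$ exchanges $\partial_if$ and
$\partial_jf$, so
\begin{equation}\label{eq:g}
\partial_if-\partial_jf=(x_i-x_j)\,g_{ij}
\end{equation}
for a unique smooth $g_{ij}$. Swapping $x_j$ and $x_k$ exchanges $g_{ij}$ and
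$g_{ik}$, so
\begin{equation}\label{eq:h}
g_{ij}-g_{ik}=(x_j-x_k)\,h_{ijk}
\end{equation}
with $h_{ijk}$ smooth. Comparing Taylor series and using \eqref{eq:jet},
\[
g_{ij}=\lambda+2c\,p_1+b(x_i+x_j)+O(\|\x\|^2),\qquad h_{ijk}(0)=b .
\]
Suppose that $\nabla f(\x)=\eta\x$ and that $x_i,x_j,x_k$ are distinct. Then
\eqref{eq:g} gives $g_{ij}(\x)=\eta=g_{ik}(\x)$, and \eqref{eq:h} gives
$h_{ijk}(\x)=0$. As $b\ne0$, this is impossible near the origin.

\smallskip
\emph{Step 2: points with one or two values.}
By \eqref{eq:g}, $x_i=x_j$ implies $\partial_if(\x)=\partial_jf(\x)$. In
particular, $\RR\ones\subseteq\mho(f)$. A point with exactly two values is
uniquely of the form
\[
\x=s\,\bu_I+m\ones,\qquad s>0,
\]
where $I$ marks the larger value, $s$ is the gap between the values, and $m$
is the mean of the coordinates. Fix $i\in I$ and $j\notin I$. The vector
$\nabla f(\x)$ is constant on $I$ and on its complement, with gap
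$s\,g_{ij}(\x)$. Thus
\[
\nabla f(\x)=s\,g_{ij}(\x)\,\bu_I+M(\x)\ones,
\]
where $M=\frac1d\sum_k\partial_kf=(\lambda+da)m+O(\|\x\|^2)$ by
\eqref{eq:jet}. Consequently $\x\in\mho(f)$ if and only if
\[
\Phi(s,m):=M(\x)-m\,g_{ij}(\x)=0 .
\]
The function $\Phi$ is smooth near $(0,0)$, and $\Phi=da\,m+O(s^2+m^2)$. As
$a\ne0$, the implicit function theorem shows that its zeros near $(0,0)$ form
a smooth graph $m=\varphi(s)=O(s^2)$. By symmetry, $\varphi$ depends only on
$|I|$. This proves (1).

The $2^d-2$ arcs $\gamma_I$ and the two halves of $\RR\ones$ are disjoint off
the origin. The isotropy of $\gamma_I$ is the stabilizer of the set $I$, and
that of the two half-lines is $S_d$. This proves (2).

\smallskip
\emph{Step 3: straightening the arcs.}
Let $x_{(1)}\ge\dots\ge x_{(d)}$ be the coordinates of $\x$ in decreasing
order, and set
\[
\psi(\x)=\sum_{q=1}^{d-1}\varphi_q\bigl(x_{(q)}-x_{(q+1)}\bigr),\qquad
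\Theta_t(\x)=\x+t\,\psi(\x)\ones .
\]
The function $\psi$ is continuous, $S_d$-invariant, and unchanged by
translation along $\ones$. Hence $\Theta_t$ is an equivariant homeomorphism,
with inverse $\Theta_{-t}$. Since $\psi=0$ on $\RR\ones$ and
$\psi(s\bu_I)=\varphi_{|I|}(s)$ for $s\ge0$, the map $\Theta_1$ carries the
germ of $\RR\ones\cup\bigcup_I\RR_{\ge0}\bu_I$ onto that of $\mho(f)$. The
former set does not depend on $f$. The hypotheses also hold for $T^3f$ and for
small perturbations of $f$, so (3) follows.
\end{proof}

\begin{rems}\label{rems:sd}
1) Every critical point of $f$ near the origin lies on one of the $2^d$ arcs,
and so retains a symmetry of type $S_{d-q}\times S_q$. The neighborhood is
independent of $\lambda$, because adding a multiple of $p_2$ does not change
$\mho(f)$. A real analytic tangency arc fixed by a subgroup near the origin is
fixed by it throughout, so the conclusion extends to all critical points on
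such an arc.

2) Neither condition can be dropped. For $f=p_2/2+p_3/3$ there are
$2^{d+1}-2$ arcs; see \cite[Example 4.22]{A}. If $f$ is quadratic, $\mho(f)$
contains the hyperplane $p_1=0$. The latter also shows that the degree $3$ is
optimal for $d\ge3$.

3) Divided differences are an established tool for $S_d$-equivariant
\emph{polynomial} systems \cite{FS,BK,FLSSV}. The closest precedent for Step~1
is the introductory example of \cite{FLSSV}, which excludes three distinct
coordinates at the critical points of a symmetric cubic on a sphere. A related
observation is classical for truncated normal forms in bifurcation theory: all
coordinates of an equilibrium solve one equation of low degree (cf.\
\cite[Chapter 2]{GS}). We apply the differences to the smooth germ itself, so
there is no truncation to justify.

4) Generic bifurcation on the hyperplane $p_1=0$ was classified by Field and
Richardson \cite[\S16]{FR}; see also \cite{AF}. There $\eta$ is the
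bifurcation parameter, and even $d$ calls for terms of one degree higher. In
our notation,
\[
\eta=g_{ij}(\gamma_I(s))=\lambda+b\,(1-2|I|/d)\,s+O(s^2),
\]
so $\eta$ fails to be a regular parameter when $|I|=d/2$. Step~2 eliminates
$\eta$, which is why parity does not enter.
\end{rems}

\subsection{Finite determinacy for permutation representations}
Now let $G\le S_n$ be any permutation group. The cubic $p_3$ is always
$G$-invariant, and we use it as a witness for a Zariski open condition.

\begin{thm}\label{thm:perm}
A generic $G$-invariant function on $\RR^n$ is finitely determined, and its
tangency set is a union of at most $\mu=2^{n+1}-1$ arcs.
\end{thm}
\begin{proof}
Let $\cE$ be the ring of all smooth germs at the origin, invariant or not, and
let $\fm$ be its maximal ideal. Put
\[
\omega_{ij}=x_i\partial_jf-x_j\partial_if,\qquad
\delta=\det\begin{pmatrix}
p_2\nabla^2f-\langle\x,\nabla f\rangle\,\mathrm{Id}&\x\\ \x^\top&0
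\end{pmatrix}.
\]
The $\omega_{ij}$ cut out $\mho(f)$. At a tangency point $\x\ne0$, we have
$\delta(\x)\neq0$ exactly when the form $\nabla^2f-\eta\,\mathrm{Id}$ is
nondegenerate on $\x^\perp$, that is, when $\x$ is a nondegenerate critical
point on its sphere. Let $J(f)$ be the ideal of $\cE$ generated by the
$\omega_{ij}$ and $\delta$, and $K(f)$ the ideal generated by the
$\omega_{ij}$ and $p_2$.

\smallskip
\emph{Step 1: the witness $f_*=p_3/3$.}
Here $\omega_{ij}=x_ix_j(x_j-x_i)$, so the common complex zeros of the
$\omega_{ij}$ are the multiples of the vectors $\ones_I$, $I\ne\emptyset$. At
$\ones_I$, the upper left block in $\delta$ is $|I|D$, where $D$ is diagonal
with entries $1$ on $I$ and $-1$ off $I$. Taking the Schur complement gives
$\delta(\ones_I)=-\det(|I|D)\ne0$. As $\delta$ is homogeneous, the generators
of $J(f_*)$ have no common complex zero but the origin. By the
Nullstellensatz, $\nu:=\dim\cE/J(f_*)$ is finite.

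Modulo the $\omega_{ij}$, monomials with the same degree and the same support
coincide. Multiplying a monomial of degree $l-2$ and support $I\neq\emptyset$
by $p_2$ thus gives $|I|$ times a monomial of degree $l$ and support $I$, plus
monomials of degree $l$ and larger support. By downward induction on the
support, every monomial is congruent modulo $K(f_*)$ to a combination of
monomials of the same degree whose degree exceeds the size of their support by
at most one. These form $1+2(2^n-1)=\mu$ classes, none of degree above $n+1$.
Hence $\fm^{n+2}\subseteq K(f_*)$ and $\dim\cE/K(f_*)\le\mu$.

\smallskip
\emph{Step 2: the generic condition.}
Let $k=\max\{\mu,\nu\}\ge3$, and require
\begin{equation}\label{eq:generic}
\dim\cE/(J(f)+\fm^{\nu+1})\le\nu,\qquad
\dim\cE/(K(f)+\fm^{\mu+1})\le\mu .
\end{equation}
Modulo $\fm^{k+1}$, the generators depend only on $T^kf$, and polynomially
so. Thus \eqref{eq:generic} bounds from below the ranks of two matrices whose
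entries are polynomial functions on $P^k_G$. It defines a Zariski open set,
which contains $f_*$ and is therefore dense.

\smallskip
\emph{Step 3: determinacy.}
By \eqref{eq:generic}, two consecutive ideals in the chain $J(f)+\fm^l$,
$0\le l\le\nu+1$, coincide. So $\fm^l\subseteq J(f)+\fm^{l+1}$ for some
$l\le k$. Applying this to $x_1^l,\dots,x_n^l$ gives a constant $C>0$ with
\[
|\delta(\x)|+\sum_{i,j}|\omega_{ij}(\x)|\ge C\|\x\|^l
\]
near the origin. Along the segment from $f$ to $T^kf$, the left side changes
by $O(\|\x\|^{k+1})$, uniformly, and so stays positive on a fixed punctured
ball. Lemma~\ref{lem:morse} now applies.

\smallskip
\emph{Step 4: the number of arcs.}
By Step~3, we may assume that $f=T^kf$. Suppose that there are at least
$\mu+1$ arcs, so that every small sphere $\cS(r)$ contains distinct tangency
points $\y_0,\dots,\y_\mu$. Consider the finite list of polynomials
\[
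\x^\alpha\omega_{ij},\qquad \x^\alpha(p_2-r^2),\qquad
\x^\beta\prod_{l=0}^{\mu}(\x-\y_l)_{i_l},
\]
where $|\alpha|\le\mu$, $|\beta|<k$ and $i_0,\dots,i_\mu\in[n]$. They all
vanish at the $\y_l$. By interpolation, their span has codimension at least
$\mu+1$ among the polynomials of degree at most $\mu+k$. As $r\to0$, the third
family tends to the monomials of degrees $\mu+1,\dots,\mu+k$. The span of the
limiting list thus has codimension $\dim\cE/(K(f)+\fm^{\mu+1})\le\mu$. This is
a contradiction, since rank cannot increase in a limit.
\end{proof}

\begin{rem}
Steps 2 and 3 adapt the classical semicontinuity argument for generic finite
determinacy (cf.\ \cite{T}). Step~4 reproves the fact that the dimension of
the local algebra of a finite map germ bounds the size of its fibers
\cite[Chapter VII]{GG}. A sum of cubes also serves as a witness, for a
different condition, in \cite[Lemma 5.8]{A}. The determinacy results of
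\cite{F} and \cite[Section 5.2]{A} rest instead on equivariant jet
transversality and on generators for the invariants.
\end{rem}

\subsection{Tangency sets of $(M(d,d),S_d)$-invariant functions}
Let $S_d$ act on the space $V=M(d,d)$ of real $d\times d$ matrices by
permuting rows and columns simultaneously. A subgroup $H$ acting in this way
is denoted by $\Delta H$ in \cite{A}.

\begin{thm}\label{thm:mdd}
Let $d\ge4$. A generic $(M(d,d),S_d)$-invariant function is finitely
determined, and its number $N$ of tangency arcs satisfies
$2^d\le N<2^{d^2+1}$. Each of the following is the isotropy of an arc:
\begin{gather*}
S_d,\qquad S_{d-1}\times S_1,\qquad S_{d-2}\times\ZZ_2,\\
S_{d-2}\times S_1^2,\qquad S_{d-3}\times\ZZ_3,\qquad S_{d-4}\times\ZZ_4 .
\end{gather*}
\end{thm}
\begin{proof}
Determinacy and the upper bound are Theorem~\ref{thm:perm} with $n=d^2$.

The number of distinct eigenvalues of $A=\nabla^2f(0)$ is at most the number
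of irreducible summands of $V$, with equality exactly when all eigenspaces are
irreducible. Equality is an open condition. It is also dense: split the
eigenspaces into orthogonal irreducible summands and shift the eigenvalue
slightly on each. So, generically, every irreducible subrepresentation $E$ of
$V$ is isomorphic to an eigenspace of $A$.

Suppose that $\bv\in E\setminus\{0\}$ has isotropy $H$ and spans the fixed
point space $E^H$. Identify $E$ with an eigenspace. Then $\bv$ belongs to a
simple eigenvalue of the Hessian of $f|_{V^H}$, and Lemma~\ref{lem:simple}
gives a tangency arc of $f|_{V^H}$ with direction $\bv$. It is a tangency arc
of $f$, because $\nabla f$ maps $V^H$ to itself. Its isotropy is exactly $H$,
because a permutation that moves $\bv$ moves all nearby directions. It remains
to list such vectors.

If $E$ is the line of scalar matrices, $\pm\mathrm{Id}$ give two arcs with
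isotropy $S_d$. If $E$ is the standard representation, formed by the traceless
diagonal matrices, the vectors $\operatorname{diag}(\bu_I)$ give $2^d-2$
further arcs. Those with $|I|=1,2$ account for $S_{d-1}\times S_1$ and
$S_{d-2}\times\ZZ_2$.

Finally, let $E$ consist of the skew-symmetric matrices with zero row sums.
This is the exterior square of the standard representation, which is
irreducible \cite[Proposition 3.12]{FH}. If $W\in E$ is fixed by $S_{d-k}$,
its upper left block of size $d-k$ vanishes and its first $d-k$ rows are
equal. By the row sums, $W$ is then determined by its lower right $k\times k$
block $B$.
\begin{itemize}[leftmargin=*]
\item For $k=2$, the block $B$ is unique up to scale. It is realized by
$w_{d-1,d}=d-2$ and $w_{i,d-1}=-w_{i,d}=1$ for $i\le d-2$. The entry $d-2$
occurs only once in $W$, so the isotropy is $S_{d-2}\times S_1^2$.
\item For $k=3,4$, a skew-symmetric $B$ fixed by $\ZZ_k$ is a multiple of
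$R-R^\top$, where $R$ is the matrix of the $k$-cycle. It is realized by
$W=0\oplus(R-R^\top)$. The isotropy is the automorphism group of a directed
$k$-cycle with $d-k$ isolated vertices, namely $S_{d-k}\times\ZZ_k$.\qedhere
\end{itemize}
\end{proof}

\begin{rems}
1) The restriction to $V^H$ is the argument of the equivariant branching lemma
of Cicogna \cite{C} and Vanderbauwhede \cite{V}. The three skew-symmetric
matrices are taken from \cite[Section 5.5]{A}.

2) For this representation, \cite{A} announces informally that $N$ is
exponential in the dimension, and leaves the formal statement to a sequel. We
read this as an upper bound in terms of $\dim V=d^2$, and do not prove a lower
bound exponential in $d^2$. No upper bound exponential in $d$ can hold.
Indeed, for $d=3l$, the direct sum of $l$ copies of the $3\times3$ block
$R-R^\top$ spans the fixed point space in $E$ of its isotropy group
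$\ZZ_3\wr S_l$. Its orbit therefore gives $d!/(3^l\,l!)$ arcs.
\end{rems}

\end{document}
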